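# Between Ignorant and Anonymous Recommendations: The Value of Co-occurrence Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown binary $n\times m$ matrix records which of $m$ items each of $n$ users likes, and a liked item has to be found for every user with few queries. An ignorant algorithm knows nothing about the matrix, while an anonymous algorithm knows it up to the order of the rows. We study algorithms that are told, for every set of at most $k$ items, how many users like all of them. For $k\ge2$, we show that the best competitive ratio against the anonymous optimum is $1+\min\{m,n/2^k\}/\sqrt n$, up to a factor of $O(k)$. For $k\le1$, it is $\Theta(1+m/\sqrt n)$. On square matrices, a constant ratio therefore becomes possible at $k\approx\frac12\log_2 n$, half the order needed to reconstruct the anonymized matrix.

## 1 Introduction

Algorithms that explore a hidden input often start from a summary of it. A summary may be compatible with many inputs and still say enough about what to do. Its value is thus better measured by the cost of the task it supports than by how much of the input it determines.

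We consider the recommendation problem of Uitto and Wattenhofer [15, 16]. A hidden binary matrix has a row for each user and a column for each item, and entries are queried until a 1 has been found in every row. They compare two states of knowledge. An *ignorant* algorithm starts with nothing, and an *anonymous* algorithm starts with the entire matrix, its rows shuffled. On square matrices, their costs can differ by a factor of about $\sqrt n$.

Common summaries of preference data lie between these extremes. A bestseller list gives the popularity of each item, and a "liked together" table gives a count for each pair. How much of the power of the anonymized matrix do such counts retain? We call an algorithm *$k$-informed* if it receives the counts for all sets of at most $k$ items. It is ignorant for $k=0$. It is anonymous for $k>\log_2 n$, since the counts then determine the multiset of rows.

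We determine the competitive ratio along this scale, up to a constant for each fixed $k$ and up to a factor of $O(k)$ in general. Popularities do not help in the worst case. Pair counts make an arbitrarily large catalog no worse than one with $n$ items. From then on, each further order essentially halves the effective size of the catalog.

The upper bound rests on two results. First, all matrices with given counts have the same rows outside a single subspace of dimension $O(kn/2^k)$, and this dimension bound is optimal. Second, if the unknown rows lie in a known subspace of dimension $r$, then $O(M+r\sqrt M)$ queries suffice, where $M$ is the cost of the best fixed order of the items. Neither bound depends on the number of items.

## 2 Related Work

Finding the best fixed order of the items is the Min Sum Set Cover problem (**mssc**), see Feige, Lovász, and Tetali [4]. Uitto and Wattenhofer [15] compared ignorant algorithms with this benchmark. For a linear number of items, they bounded the ratio by $O(\sqrt n\log^2 n)$ and $\Omega(\sqrt n)$. In that work, users arrive at random. We use the model of their later paper [16], where the algorithm selects the users, and we rely on its result that the best fixed order is within a constant factor of the anonymous optimum. We are not aware of earlier bounds for algorithms that receive counts. Drineas et al. [3] and Awerbuch et al. [1] obtained guarantees by assuming that users have similar tastes. Our inputs are arbitrary, and low dimension is a consequence of the counts.

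The difference of two inputs with equal counts is known in design theory as a *trade* or *null design*. A nonzero trade of order $k$ exchanges at least $2^k$ rows, see Frankl and Pach [8] and [10, Lemma 4]. Ghorbani et al. [10] studied the affine rank of trades of nearly minimum size. We need an upper bound for trades of any size, and for all trades of one input simultaneously. It comes from the growth of spaces of polynomials, for which Kneser's theorem for codes gives linear estimates [11, 14]. We obtain an exponential estimate with Frankl's shifting and random walk method [6, 7]. Linial and Nisan [12] studied the related question of estimating the size of a union from low-order intersections.

Our algorithm uses multiplicative weights [13] with feedback bought at random times, as in label efficient prediction [2]. Fotakis et al. [5] applied multiplicative weights to all $m!$ item orders in an online version of **mssc**. We avoid the dependence on $m$ by using random chains of subspaces as experts. Their construction is similar in spirit to finding large all-zero submatrices in sparse matrices of low rank [9].

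## 3 Model

An input $V$ is a multiset of $n$ nonzero vectors in $\{0,1\}^m$, and $V(x)$ denotes the multiplicity of $x$. The vectors are assigned to $n$ users by a hidden, uniformly random bijection. A query recommends an item $b\in[m]$ to a user and reveals the entry $x_b$ of her vector $x$. She is *satisfied* once a 1 has been revealed. Any user may be queried, including a satisfied one. The cost of an algorithm is the expected number of queries until everybody is satisfied. Computation is free.

Let $\mathrm{OPT}(V)$ be the least cost of an algorithm that knows $V$. For an order $\sigma$ of the items, let $\tau_\sigma(x)$ be the position of the first item that $x$ likes, and put
$$\mathrm{mssc}(V)=\min_\sigma\sum_x V(x)\,\tau_\sigma(x).$$
Theorem 2 of [16] states that recommending the items in greedy order costs at most $20\,\mathrm{OPT}(V)$. Hence
$$n\le \mathrm{OPT}(V)\le \mathrm{mssc}(V)\le 20\,\mathrm{OPT}(V).\tag{1}$$

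**Definition 1.** *The count of a set $S\subseteq[m]$ is $\sum_xV(x)\prod_{b\in S}x_b$. A $k$-informed algorithm is given $n$, $m$, and the counts of all sets of size at most $k$. Its competitive ratio is the maximum, over all inputs $V$, of its cost divided by $\mathrm{OPT}(V)$. The infimum of this ratio over all randomized $k$-informed algorithms is denoted by $\rho_k(n,m)$.*

Clearly, $\rho_k(n,m)$ is at least 1 and does not increase with $k$.

## 4 Informed Recommendations

Our aim is the following theorem. All hidden constants in this paper are absolute.

**Theorem 1.** *Let $n\ge2$ and $m\ge1$. For $k\in\{0,1\}$, we have $\rho_k(n,m)=\Theta(1+m/\sqrt n)$. For $k\ge2$,*
$$\Omega\left(1+\frac{\min\{m,\;n/2^k\}}{\sqrt n}\right)\;\le\;\rho_k(n,m)\;\le\;O\left(1+\frac{\min\{m,\;kn/2^k\}}{\sqrt n}\right).$$

For $m\ge n$, a constant ratio therefore requires $k\ge\frac12\log_2n-O(1)$, and it is achieved for $k\ge\frac12\log_2n+\log_2\log_2n$. We leave open whether the factor $k$ in the upper bound is necessary.

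We first describe what the counts leave undetermined, and bound its dimension in Section 5. Section 6 turns this bound into an algorithm, and Section 7 contains the lower bounds.

### 4.1 Ambiguous Vectors

Fix $k\ge2$ and let $\mathcal F$ be the set of all inputs with the given counts. A vector is *ambiguous* if its multiplicity is not the same in all members of $\mathcal F$. Let $X$ be the set of ambiguous vectors and let $W\subseteq\mathbb R^m$ be its linear span. A $k$-informed algorithm can compute $W$. It also knows the multiset of input vectors outside $W$, since none of them is ambiguous.

On $\{0,1\}^m$, every polynomial agrees with a multilinear one of no larger degree. Thus, for $V,V'\in\mathcal F$ and every real polynomial $p$ of degree at most $k$,
$$\sum_{x\in X}\bigl(V'(x)-V(x)\bigr)\,p(x)=0.\tag{2}$$
Let $h(d)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $d$. Then $\dim W\le h(1)$. Although $X$ can have far more than $n$ elements, it obeys two constraints.

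**Lemma 1.** *(a) No polynomial of degree at most $k$ is nonzero at exactly one point of $X$. (b) We have $h(\lfloor k/2\rfloor)\le n$.*

*Proof.* If $p$ has degree at most $k$ and $x$ is the only point of $X$ with $p(x)\neq0$, then (2) gives $V'(x)=V(x)$ for all $V,V'\in\mathcal F$. This contradicts $x\in X$.

For (b), fix $V\in\mathcal F$ and let $Y=\{x\in X: V(x)>0\}$, so that $|Y|\le n$. Suppose that $p$ has degree at most $\lfloor k/2\rfloor$ and vanishes on $Y$. Applying (2) to $p^2$ gives
$$\sum_{x\in X\setminus Y}V'(x)\,p(x)^2=0\qquad\text{for all }V'\in\mathcal F.$$
Every $x\in X\setminus Y$ occurs in some $V'$, so $p$ vanishes on $X$. Restriction to $Y$ is therefore injective on the space in question. □

## 5 The Dimension of the Ambiguity

In this section, we show that Lemma 1(a) forces $h$ to grow by a factor of $\Omega(2^k/k)$ between the degrees 1 and $\lfloor k/2\rfloor$. Lemma 1(b) then bounds $h(1)$.

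### 5.1 From Dimensions to Set Families

For $x\in X$ and $a\in[m]$, let $X_a(x)$ consist of the points of $X$ whose first disagreement with $x$ is in coordinate $a$. These sets partition $X\setminus\{x\}$. Let $\mathcal G_d(x)$ be the family of all $A\subseteq[m]$ for which some polynomial of degree at most $d$ is nonzero at $x$ and vanishes on $X_a(x)$ for every $a\notin A$.

**Lemma 2.** *For every $d$, we have $h(d)=2^{-m}\sum_{x\in X}|\mathcal G_d(x)|$.*

*Proof.* Consider any linear order on $X$. Then $h(d)$ is the number of points whose evaluation functional, on polynomials of degree at most $d$, is not spanned by those of the earlier points. Equivalently, some such polynomial is nonzero at the point and vanishes on all earlier points.

Choose $w\in\{0,1\}^m$ uniformly at random and order the points $z\in X$ lexicographically by $z\oplus w$. The points before $x$ form the set $\bigcup_{a\notin A}X_a(x)$, where $A=\{a:x_a=w_a\}$. Since $A$ is uniformly distributed, $x$ is counted with probability $2^{-m}|\mathcal G_d(x)|$. Taking expectations proves the lemma. □

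**Lemma 3.** *Let $A_1,\dots,A_j\in\mathcal G_1(x)$ and $I=A_1\cap\dots\cap A_j$. If $B\subseteq[m]$ and $|I\setminus B|\le g$, then $B\in\mathcal G_{j+g}(x)$. Moreover, $|I|\ge k-j+1$.*

*Proof.* Multiply the polynomials that witness $A_1,\dots,A_j$. For each $a\in I\setminus B$, multiply further by $z_a$ or $1-z_a$, whichever equals 1 at $z=x$. The product has degree at most $j+g$, is nonzero at $x$, and vanishes on $X_a(x)$ for all $a\notin B$. If $|I|\le k-j$, this shows that $\emptyset\in\mathcal G_k(x)$, contrary to Lemma 1(a). □

### 5.2 Growth

We next show that a family with large intersections is small compared with the family of sets that almost contain one of these intersections. The random walk and the splitting of sets into heads and tails follow Frankl [6, 7].

**Lemma 4.** *Let $j\ge3$, $t\ge1$, and $g\ge0$ be integers. Let $\mathcal G$ be a family of subsets of $[m]$ in which any $j$ members, not necessarily distinct, share at least $t$ elements. Let $\mathcal H(\mathcal G)$ consist of all $B\subseteq[m]$ such that $|I\setminus B|\le g$ for some intersection $I$ of $j$ members of $\mathcal G$. Then*
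$$\gamma\,|\mathcal G|\le\theta^{-t}\,|\mathcal H(\mathcal G)|,\qquad\text{where }\gamma=\mathbb P[\mathrm{Bin}(t,\tfrac12)\le g]\text{ and }\theta=2-2^{2-j}.$$

*Proof.* **Shifting.** Fix $a<b$. Write $A'$ for the image of a set $A$ under the exchange of $a$ and $b$, and call $A\cap\{a,b\}$ its *trace*. The shifted family $\mathcal G^*$ arises by replacing each $A\in\mathcal G$ of trace $\{b\}$ with $A'$, unless $A'$ is already in $\mathcal G$. Then $|\mathcal G^*|=|\mathcal G|$. For $A\in\mathcal G^*$, at least one of $A,A'$ is in $\mathcal G$, and both are if the trace of $A$ is not $\{a\}$.

Let $I$ be an intersection of $j$ members of $\mathcal G^*$. We replace each of them with a version that lies in $\mathcal G$, which changes nothing outside $\{a,b\}$.

- If $b\in I$, both versions of every member are available. So $I$ and $I'$ are intersections of $j$ members of $\mathcal G$.
- If $I$ has empty trace, then either some member has empty trace, or two members have traces $\{a\}$ and $\{b\}$. In the latter case, choose the version of the second opposite to that of the first. Again, $I=I'$ is an intersection of $j$ members of $\mathcal G$.
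- If $I$ has trace $\{a\}$, we obtain an intersection $J$ of $j$ members of $\mathcal G$ whose trace has at most one element. Thus $J\subseteq I$ or $J\subseteq I'$.

It follows that $\mathcal G^*$ satisfies the hypothesis, and that $B\in\mathcal H(\mathcal G^*)$ implies that $B$ or $B'$ is in $\mathcal H(\mathcal G)$. Suppose now that $B\ne B'$ both lie in $\mathcal H(\mathcal G^*)$. Let $B$ be the one with trace $\{b\}$, and let $I$ be its witness. In the first two cases, $I$ and $I'$ witness $B,B'\in\mathcal H(\mathcal G)$. In the third case, $a\in I\setminus B$, so $J$ witnesses both. Hence $|\mathcal H(\mathcal G^*)|\le|\mathcal H(\mathcal G)|$.

Adding supersets of members to $\mathcal G$ preserves the hypothesis and does not change $\mathcal H(\mathcal G)$. We apply both operations until neither changes the family. This terminates, since adding supersets increases the size, while a nontrivial shift keeps the size and decreases the sum of all elements. We may thus assume that $\mathcal G$ is closed under adding elements and under replacing an element with a smaller one.

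**Heads and tails.** For $A\in\mathcal G$, call the positive integers $z_1<z_2<\cdots$ outside $A$ its *gaps*. By the closure properties, a set $C\subseteq[m]$ is in $\mathcal G$ if the $l$-th smallest element of $[m]\setminus C$ is at least $z_l$ whenever it exists.

Suppose that $z_l\le t+j(l-1)$ for all $l$. Then the $j$ sets $[m]\setminus\{t+j(l-1)+c: l\ge1\}$ with $0\le c<j$ belong to $\mathcal G$. Their intersection lies in $[t-1]$, a contradiction. So there is a least $i\ge0$ with $z_{i+1}>t+ji$, which we call the *index* of $A$. By minimality, $t+ji$ is not a gap, and so $t+ji\le m$.

For $c=1,\dots,j$, move the gaps $z_l$ with $l\le i$ to the positions $t+j(l-1)+c$. This gives $j$ members of $\mathcal G$ with intersection $[t]\cup(A\setminus[t+ji])$. Therefore $\mathcal H(\mathcal G)$ contains every set that has the same *tail* $A\setminus[t+ji]$ and misses at most $g$ elements of $[t]$. If the members of index $i$ have $T_i$ distinct tails, then
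$$|\mathcal H(\mathcal G)|\ge\gamma\,2^{t+ji}\,T_i.$$

Let $w_i$ be the probability that a uniformly random subset of $[m]$ has index $i$. This event depends only on the *head*, that is, the part in $[t+ji]$. Hence $\mathcal G$ has at most $w_i2^{t+ji}T_i\le w_i|\mathcal H(\mathcal G)|/\gamma$ members of index $i$.

**Random walk.** It remains to show that $\sum_iw_i\le\theta^{-t}$. Scan a random subset of $[m]$, stepping up by 1 at each element and down by $j-1$ at each gap. If the set has an index, this walk reaches height $t$. By Bernoulli's inequality,
$$\theta^{j-1}\ge2^{j-1}\bigl(1-(j-1)2^{1-j}\bigr)\ge2^{j-2},$$
so $(\theta+\theta^{1-j})/2\le1$. Thus $\theta^{\mathrm{height}}$ is a nonnegative supermartingale starting at 1, and it reaches $\theta^t$ with probability at most $\theta^{-t}$. □

**Theorem 2.** *For $k\ge2$, the ambiguous vectors span a space of dimension $O(kn/2^k)$.*

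*Proof.* By Lemma 1(b), $\dim W\le n$, so we may assume that $k$ exceeds a suitable constant. Put
$$j=\lceil\log_2k\rceil+2,\qquad t=k-j+1,\qquad g=\lfloor k/2\rfloor-j.$$
Since $t/2-g=O(\log k)=o(\sqrt t)$, the central limit theorem gives $\gamma\ge1/4$ for large $k$. Since $4k\le2^j<8k$,
$$\theta^t\ge2^t\Bigl(1-\frac t{2k}\Bigr)\ge2^{k-j}\ge\frac{2^k}{8k}.$$
By Lemma 3, each family $\mathcal G_1(x)$ satisfies the hypothesis of Lemma 4, and $\mathcal H(\mathcal G_1(x))\subseteq\mathcal G_{\lfloor k/2\rfloor}(x)$. Hence $|\mathcal G_1(x)|\le32k2^{-k}|\mathcal G_{\lfloor k/2\rfloor}(x)|$. Summing over $x$ and applying Lemmas 2 and 1(b), we get
$$\dim W\le h(1)\le\frac{32k}{2^k}\,h(\lfloor k/2\rfloor)\le\frac{32kn}{2^k}.\qquad\square$$

The bound is optimal when $2^k\le n$ and there are enough items. Let everybody like one common item, and form $\lfloor n/2^k\rfloor$ groups of $2^k$ users, each with $k+1$ items of its own. On these items, a group may hold either all vectors of even weight or all vectors of odd weight. The counts are the same in both cases, so $\dim W\ge(k+1)\lfloor n/2^k\rfloor$.

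## 6 The Subspace Algorithm

We now show how to use a subspace that contains all unknown vectors.

**Theorem 3.** *Suppose that an algorithm is given a subspace $W\subseteq\mathbb R^m$ and the multiset $K$ of input vectors outside $W$. Then it can satisfy all users at cost $O(M+\sqrt M\dim W)$, where $M=\mathrm{mssc}(V)$. It does not need to know $M$.*

The upper bounds of Theorem 1 follow. Indeed, by (1), the competitive ratio is $O(1+\dim W/\sqrt n)$. For $k\le1$, we take $W=\mathbb R^m$. For $k\ge2$, we use Theorem 2 together with $\dim W\le m$.

Let $r$ be the least power of two with $r\ge\max\{1,\dim W\}$, and call $1,2,4,\dots,r$ the *budgets*. Fix $\dim W$ coordinates on which the projection of $W$ is bijective. To *read* a user means to query these coordinates and compute the vector $\hat x\in W$ that agrees with the answers. This takes at most $r$ queries. If her vector $x$ lies in $W$, then $\hat x=x$, and she is satisfied because $x\ne0$.

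### 6.1 Plans

Let $Z=W\cap\{0,1\}^m$. A *plan* specifies, for each budget $s$, a subspace $E_s\subseteq W$ and a distribution $D_s$ on items, such that every vector in $Z\setminus E_s$ likes an item drawn from $D_s$ with probability at least $1/s$. Thus $E_s$ contains the vectors that the plan gives up on at budget $s$.

For an order $\sigma$ and a real number $L\ge2$, a plan is *$(\sigma,L)$-good* if, for every budget $s$, all vectors in $E_s$ are zero on the first $\lfloor s/L\rfloor$ items of $\sigma$. Here and below, a prefix longer than $m$ means all items.

**Lemma 5.** *There is a distribution $P$ on finitely many plans, depending only on $W$, such that for all $\sigma$ and all $L\ge2$, a plan drawn from $P$ is $(\sigma,L)$-good with probability at least $e^{-2r/L}$.*

*Proof.* Start with $E=\{0\}$ and treat the budgets $s$ in decreasing order. While there is a distribution on $Z\setminus E$ under which each item is liked with probability at most $1/s$, draw a vector $x$ from it and replace $E$ with the span of $E$ and $x$. When no such distribution exists, put $E_s=E$. The minimax theorem then provides $D_s$, which may be arbitrary if $Z\subseteq E$. We fix the choice of distribution for each pair $(E,s)$, so only finitely many plans arise.

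Each draw increases $\dim E$, so there are at most $r$ draws over all budgets together. Call a draw at budget $s$ *bad* if the vector likes one of the first $\lfloor s/L\rfloor$ items of $\sigma$. Given the past, this has probability at most $1/L$. So no draw is bad with probability at least $(1-1/L)^r\ge e^{-2r/L}$. In that case the plan is good, because $E_s$ is spanned by vectors drawn at budgets at least $s$. □

### 6.2 Learning a Plan

Algorithm 1 keeps a weight for each plan. It uses an optimal order $\kappa$ for the known multiset $K$.

**Algorithm 1.** Subspace algorithm

```
Give every plan its probability under P as its weight.
for each user u do
    for s = 1, 2, 4, ..., r, as long as u is unsatisfied, do
        With probability s/r, read u and halve the weight
            of every plan whose E_s contains the computed vector.
        Draw a plan with probability proportional to its weight.
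        Recommend to u 2s items drawn independently from its D_s.
        Recommend to u the first s items of κ.
    end for
    If u is unsatisfied, follow κ until she is satisfied.
end for
```

*Proof of Theorem 3.* Call an iteration of the inner loop a *step*. It is a $W$-step if the vector of the user lies in $W$, and a $K$-step otherwise. Let $Q_W$ and $Q_K$ be the expected sums of the budgets of all $W$-steps and all $K$-steps, respectively.

A step with budget $s$ uses at most $4s$ queries in expectation. Reading is certain at budget $r$, so only users with vectors in $K$ can leave the inner loop unsatisfied. Finishing them costs at most $\mathrm{mssc}(K)\le M$. The total cost is therefore at most
$$4(Q_W+Q_K)+M.\tag{3}$$
A user with vector $x\in K$ reaches only budgets $s<2\tau_\kappa(x)$, and these sum to less than $4\tau_\kappa(x)$. Hence $Q_K\le4M$.

Consider a $W$-step with vector $x$ and budget $s$. Let $\varphi$ be the fraction of the weight, at the start of the step, on plans with $x\in E_s$. If the user is read, she is satisfied. Otherwise, she stays unsatisfied with probability at most $\varphi+(1-1/s)^{2s}\le\varphi+1/4$. Only then can a step with budget $2s$ follow. Let $F$ be the expected sum of $s\varphi$ over all $W$-steps. We obtain $Q_W\le n+2F+Q_W/2$, that is,
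$$Q_W\le2n+4F.\tag{4}$$

To bound $F$, let $\Phi$ be the final total weight. The total weight starts at 1 and never increases. A $W$-step multiplies it by $1-\varphi/2$ with probability $s/r$, so
$$\mathbb E[-\ln\Phi]\ge\frac F{2r}.$$

Now let $\sigma$ be an optimal order for $V$ and let $L\ge2$. A $(\sigma,L)$-good plan can lose weight only in a $K$-step, or in a $W$-step with $s<L\tau_\sigma(x)$. Let $N$ be the number of reads in such steps. The budgets below $L\tau_\sigma(x)$ sum to less than $2L\tau_\sigma(x)$, and thus
$$\mathbb E[N]\le\frac{Q_K+2LM}{r}\le\frac{4LM}r.$$
By Lemma 5, $\Phi\ge e^{-2r/L}2^{-N}$. Combining the last three estimates gives
$$F\le\frac{4r^2}L+8LM.$$
With $L=2+r/\sqrt M$, we get $F=O(M+r\sqrt M)$. Since $n\le M$ and $r\le2\dim W+1$, the theorem follows from (3) and (4). □

## 7 Hiding Users from the Counts

It remains to prove the lower bounds of Theorem 1. Both constructions have $R=\lfloor\sqrt n\rfloor$ *hard* users, each of whom likes a single item. The other users are cheap to satisfy, and they keep these items from showing up in the counts.

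We use random inputs that all have the same counts. We condition on the coins of the algorithm and on which user plays which role, so the algorithm may be treated as deterministic.

### 7.1 Counts of Higher Order

**Lemma 6.** *For $k\ge2$, we have $\rho_k(n,m)=\Omega(1+\mu/\sqrt n)$, where $\mu=\min\{m,n/2^k\}$.*

*Proof.* Since $\rho_k\ge1$, we may assume that $\mu>2\sqrt n$. Then $k<2^k<\sqrt n<m/2$, and so
$$q:=\min\{m-k,\lfloor n/2^{k-1}\rfloor\}\ge\mu/2>R.$$

Take $k$ *common* items and $q$ *private* items. Nobody likes the remaining items. Form $q$ blocks of $2^{k-1}$ users, and let any leftover users like only the first common item. On the common items, each of the first $R$ blocks holds all vectors of even weight, and each other block holds all vectors of odd weight. Choose a uniformly random bijection $f$ from blocks to private items. The users of block $\beta$ like $f(\beta)$ and no other private item. The hard users are the $R$ users who like no common item.

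The counts do not depend on $f$. This is clear for sets without private items, and sets with two private items have count 0. A set with one private item and $i\le k-1$ common items has count $2^{k-1-i}$, whatever the parity of the block.

Consider the order that starts with the common items and continues with $f(1),\dots,f(R)$. After $i\le k-1$ items, at most $n/2^i$ users are unsatisfied. After $k$ items, only the hard users are. Hence $\mathrm{OPT}\le2n+R(R+1)/2\le3n$.

Now take two distinct blocks $\beta,\beta'$, at least one of which contains a hard user. Say that a query *belongs* to this pair if it offers the private item of one block to a user of the other. Match $f$ with the bijection that exchanges $f(\beta)$ and $f(\beta')$. The two executions agree until one of these two items is first offered to a user of one of the two blocks. This must happen, since the hard user gets satisfied. In one of the two executions, that query belongs to the pair.

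So each such pair receives a query with probability at least $1/2$. There are at least $R(q-1)/2$ such pairs, and a query belongs to at most one of them. The expected cost is thus at least $R(q-1)/4=\Omega(\mu\sqrt n)$. Dividing by $3n$ proves the lemma. □

### 7.2 Popularities

When only popularities are known, a single user can mask many items at once.

**Lemma 7.** *For $n\ge2$, we have $\rho_0(n,m)\ge\rho_1(n,m)=\Omega(1+m/\sqrt n)$.*

*Proof.* We may assume that $q:=m-1\ge2R$. Take one common item and $q$ private items. The $n-R\ge R$ users who are not hard are called *easy*, and they all like the common item. Each private item $b$ independently receives a uniformly random easy user $o(b)$ as its *default owner*. Independently of this, the hard users receive distinct, uniformly random private items. A private item is liked only by the hard user who received it, or only by its default owner if there is no such hard user.

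Every private item has popularity 1, so the counts are fixed. Moreover, $\mathrm{OPT}\le n+R(R+1)/2\le2n$. Let $Q$ be the number of queries, $Q_u$ the number of queries to user $u$, and $D$ the number of private items that are offered to their default owner.

Fix a hard user $u$, and condition on $o$ and on the items of the other hard users. Her item is uniform among $q-R+1$ candidates. Say that a candidate is *touched* when it is offered to $u$ or to its default owner. Until her item is touched, the answers do not depend on which untouched candidate it is. The candidates are thus touched in a fixed order until hers is reached, and so $\mathbb E[Q_u+D]\ge(q-R+1)/2\ge q/4$. Summing over the hard users yields
$$\mathbb E[Q]+R\,\mathbb E[D]\ge Rq/4.\tag{5}$$

Next, fix a private item $b$ and condition on everything except $o(b)$. Until $b$ is offered to $o(b)$, all easy users answer 0 for $b$. So there is a fixed list of $\ell$ distinct easy users who are offered $b$ in this order, at least until $o(b)$ is reached or the list ends. The item contributes to $D$ with probability $\ell/(n-R)$, and it is queried at least $\ell/2$ times in expectation. Summing over the items gives
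$$\mathbb E[D]\le\frac{2\,\mathbb E[Q]}{n-R}\le\frac{2\,\mathbb E[Q]}R.$$
By (5), $\mathbb E[Q]\ge Rq/12=\Omega(m\sqrt n)$. Dividing by $2n$ proves the lemma. □

Lemmas 6 and 7 complete the proof of Theorem 1.
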